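# One Norm Suffices: A Short Convergence Proof for Prometheus in Constrained Decentralized Stochastic Bilevel Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized bilevel optimization models networks of agents that learn a shared parameter while each solves a private task. For problems with domain constraints and a nonsmooth regularizer, Liu et al. (2023) introduced the Prometheus algorithm and established an $\mathcal O(1/T)$ rate, up to the truncation bias of its hypergradient estimator. Their proof balances a four-term potential function under fourteen step-size bounds. We give a short, self-contained proof that uses only the objective itself and three step-size bounds. Every error is measured in one norm, taken over both time and randomness, so that the algorithm's recursions become linear inequalities between a few numbers. The resulting step-sizes do not depend on the truncation depth, and no bounded-variance assumption is needed. An example shows that the bias term cannot be removed.

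## 1. Introduction

Many multi-agent learning problems have two levels: the agents must agree on an upper-level model, and each of them fits a lower-level model to its own data. Prometheus (Liu et al., 2023) solves such problems when the upper level is nonconvex, constrained and nonsmooth. It combines a proximal step, gradient tracking and recursive variance reduction. The main theorem of that paper bounds the average stationarity, consensus and lower-level errors over $T$ iterations by $\mathcal O(1/T)$.

The difficulty is that these errors feed into one another. The original proof squares each recursion, which introduces free parameters through Young's inequality. It then adds the results with tuned weights and checks the signs of five composite coefficients.

We instead apply the triangle inequality to the unsquared recursions, in the norm
$$\|a\|_T=\Big(\sum_{t=0}^{T-1}\mathbb E\|a_t\|^2\Big)^{1/2}.$$
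Apart from initial values and bias, each error is then at most a multiple of $\alpha S$, where $\alpha$ is the upper-level step-size and $S$ is the norm of the stationarity error. One descent inequality bounds $S$. Our contributions are as follows:

- We prove the convergence theorem of Prometheus in four short steps (Theorem 1), for the same algorithm and the same metric. No lemma of the original paper is assumed.
- We show by a two-line induction that the hypergradient estimator has a Lipschitz constant independent of its depth $K$. The bias can therefore be reduced without shrinking the step-sizes.
- We identify two corrections that the printed theorem needs. It omits a bias term that appears in the final bound of its proof, their (71), and it is false for fixed $K$ without that term (Proposition 3). Its step-size list also needs a scale condition. Under a condition that holds for all large $K$, that list implies ours (Proposition 4).

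*Table 1. The two proofs compared. Here $\gamma$ is the spectral gap of the network.*

| | Liu et al. (2023) | This paper |
|---|---|---|
| Function telescoped | four-term potential | the objective |
| Composite coefficients to balance | 5 | none |
| Step-size bounds | 14 | 3 |
| Refresh times in the tracking bound | separate case | no separate case |
| Lipschitz bound for the estimator | grows like $\sqrt K$ | independent of $K$ |
| Lower-level step-size | $\mathcal O(\gamma^4)$ | independent of $\gamma$ |

## 2. Related Work

We review the closest convergence proofs and then the sources of our technique.

**1) Analyses of Prometheus and Its Relatives:** The only earlier proof of the theorem that we know is that of Liu et al. (2023), in their (15)–(71) and (90)–(94). The unconstrained predecessor INTERACT (Liu et al., 2022) is also analyzed with a four-term potential. Xin et al. (2021) analyze proximal gradient tracking with variance reduction for single-level problems, using several communication rounds per iteration.

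**2) Norms of Error Sequences:** Bounding whole error sequences by one another is the small-gain method of control theory. For gradient tracking, Xu et al. (2015) used $\ell_2$ norms and Nedić et al. (2017) used weighted supremum norms. Tian et al. (2020) combined summed error bounds with descent on a nonconvex objective. Li et al. (2024) applied a small-gain theorem to deterministic single-agent bilevel problems that are strongly convex at both levels. Zhou et al. (2026) use a root-mean-square recursion for the lower-level error. Our contribution is to run the whole Prometheus analysis in one such norm, including the feedback between variance reduction and the lower-level iterates.

**3) Standard Ingredients:** Lemma 2 is the SARAH/SPIDER variance estimate (Nguyen et al., 2017; Fang et al., 2018). The constants $L$ and $L_y$ and the Neumann-series bias calculation follow Ghadimi & Wang (2018). Our descent step is the usual one for this kind of proximal update (Scutari & Sun, 2019; Liu et al., 2023). We prove all of these below.

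## 3. Problem Formulation and Applications

**1) Problem Formulation:** There are $m$ agents. Agent $i$ holds $n$ samples, which define
$$f_i=\frac1n\sum_{j=1}^n f(\cdot,\cdot\,;\xi_{ij}),\qquad g_i=\frac1n\sum_{j=1}^n g(\cdot,\cdot\,;\zeta_{ij}).$$
Let $y_i^*(x)=\arg\min_{y\in\mathbb R^{p_2}}g_i(x,y)$ and $\ell_i(x)=f_i(x,y_i^*(x))$. The agents solve
$$\min_{x\in\mathcal X}\ \Phi(x):=\ell(x)+h(x),\qquad \ell=\frac1m\sum_{i=1}^m\ell_i, \tag{1}$$
where the set $\mathcal X\subseteq\mathbb R^{p_1}$ and the function $h$ are closed and convex. As in the original proof, $\Phi^*=\inf_{\mathcal X}\Phi$ is finite.

For local vectors $a_1,\dots,a_m$, write $a$ for their stack, $\bar a$ for their mean, and $a^\perp=a-\mathbf 1\otimes\bar a$. Both $a^\perp$ and $\mathbf 1\otimes\bar a$ have norm at most $\|a\|$.

Agent $i$ keeps an iterate $z_{i,t}=(x_{i,t},y_{i,t})$ and a proximal point $\tilde x_{i,t}$. With $y^*_{i,t}=y_i^*(x_{i,t})$, the convergence metric of Liu et al. (2023) is
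$$\mathfrak M_t=\mathbb E\|\tilde x_t-\mathbf 1\otimes\bar x_t\|^2+\mathbb E\|x_t^\perp\|^2+\mathbb E\|y_t-y_t^*\|^2. \tag{2}$$
An iterate is *$\epsilon$-stationary* if this quantity is at most $\epsilon$.

**2) Applications:** Sparse multi-agent meta-learning is a typical instance. There $x$ is a shared model, $y_i$ is its adaptation to task $i$, and $h$ is an $\ell_1$ penalty.

## 4. Solution Approach

Sections 4.1 and 4.2 recall the algorithm. Section 4.3 states the convergence result, and Section 4.4 examines the bias. The proofs are in the appendices.

### 4.1. Preliminaries

**1) Network-Consensus Matrix:** The mixing matrix $M$ is doubly stochastic, with $\lambda=\|M-\frac1m\mathbf 1\mathbf 1^\top\|<1$. It acts blockwise on stacked vectors. Put $\gamma=1-\lambda$.

**2) Stochastic Gradient Estimator:** A sample $\bar\xi=(k,\xi,\zeta^0,\dots,\zeta^k)$ consists of a depth $k\in\{0,\dots,K-1\}$ and local data points. With $L_g$ as in Assumption 1 below, the estimator at $z=(x,y)$ is
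$$\begin{aligned}
\bar\nabla f(z;\bar\xi)&=\nabla_xf(z;\xi)-\nabla^2_{xy}g(z;\zeta^0)\,Q_k(z)\,\nabla_yf(z;\xi),\\
Q_0&=\frac I{L_g},\qquad Q_j=\frac I{L_g}+\Big(I-\frac{\nabla^2_{yy}g(z;\zeta^j)}{L_g}\Big)Q_{j-1}.
\end{aligned}\tag{3}$$
The recursion for $Q_j$ goes back to Agarwal et al. (2017).

Let $P_i(z)=\mathbb E\bar\nabla f(z;\bar\xi)$ be the mean at agent $i$, and let $G_i=\nabla_yg_i$. Write $P$ and $G$ for the stacked maps. The bias is
$$\delta=\sup_{i,x}\|P_i(x,y_i^*(x))-\nabla\ell_i(x)\|. \tag{4}$$

Theorem 1 allows any law for $\bar\xi$, including the uniform law on $n$ stored tuples. We speak of *independent sampling* when the data points in $\bar\xi$ are drawn uniformly, independently of each other and of $k$.

### 4.2. The Prometheus Algorithm

All agents start at $(x^0,y^0)$, where $x^0\in\mathcal X$ and $h(x^0)<\infty$. Fix $\tau,\alpha,\beta>0$ and a period $q\ge1$.

- *Proximal step:*
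$$\tilde x_{i,t}=\arg\min_{x\in\mathcal X}\Big\{\langle u_{i,t},x-x_{i,t}\rangle+\frac\tau2\|x-x_{i,t}\|^2+h(x)\Big\}. \tag{5}$$
- *Model update:*
$$x_{t+1}=Mx_t+\alpha(\tilde x_t-x_t),\qquad y_{t+1}=y_t-\beta v_t. \tag{6}$$
- *Variance reduction:* If $q$ divides $t$, refresh by setting $p_t=P(z_t)$ and $v_t=G(z_t)$. Otherwise, agent $i$ draws $q$ fresh i.i.d. pairs $(\bar\xi_j,\zeta_j)$, with $\zeta_j$ uniform on its data, and sets
$$\begin{aligned}
p_{i,t}&=p_{i,t-1}+\frac1q\sum_{j=1}^q\big[\bar\nabla f(z_{i,t};\bar\xi_j)-\bar\nabla f(z_{i,t-1};\bar\xi_j)\big],\\
v_{i,t}&=v_{i,t-1}+\frac1q\sum_{j=1}^q\big[\nabla_yg(z_{i,t};\zeta_j)-\nabla_yg(z_{i,t-1};\zeta_j)\big].
\end{aligned}\tag{7}$$
- *Gradient tracking:*
$$u_0=p_0,\qquad u_t=Mu_{t-1}+p_t-p_{t-1}. \tag{8}$$

The batch size $q$ and the exact refresh are those of the original analysis; see their (52)–(54). Section 4.4 also covers a noisy refresh.

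### 4.3. Convergence Analysis of the Prometheus Algorithm

We use the first two assumptions of Liu et al. (2023). Their third, bounded variance, is not needed.

**Assumption 1.** Each $g(\cdot,\cdot\,;\zeta)$ is twice continuously differentiable, with $\mu I\preceq\nabla^2_{yy}g\preceq L_gI$ for some $\mu>0$, and $\|\nabla^2_{xy}g\|\le C_{g_{xy}}$. The maps $\nabla^2_{xy}g$ and $\nabla^2_{yy}g$ are Lipschitz with positive constants $L_{g_{xy}}$ and $L_{g_{yy}}$.

**Assumption 2.** For each $\xi$, the maps $\nabla_xf$ and $\nabla_yf$ are Lipschitz with constants $L_{f_x}$ and $L_{f_y}$, and $\|\nabla_yf\|\le C_{f_y}$.

Here $C_{g_{xy}}>0$ bounds the norm rather than its square, which is how the original formulas use it. The variable $x$ ranges over a convex set containing $\mathcal X$ and the local iterates. The set $\mathcal X$ itself suffices if $\alpha\le\min_iM_{ii}$, since the $x$-update is then a convex combination. Otherwise the iterates may leave $\mathcal X$, and one takes $\mathbb R^{p_1}$, as in their Lemmas 1 and 2.

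Define
$$\begin{gathered}
L=L_{f_x}+\frac{L_{f_y}C_{g_{xy}}}{\mu}+C_{f_y}\Big(\frac{L_{g_{xy}}}{\mu}+\frac{L_{g_{yy}}C_{g_{xy}}}{\mu^2}\Big),\qquad \Lambda=\max\{L,\ L_g+C_{g_{xy}}\},\\
L_y=\frac{C_{g_{xy}}}\mu,\qquad L_\ell=\Lambda(1+L_y),\qquad\kappa=\frac\Lambda\mu\ge1,\qquad\rho=1-\frac\mu{L_g}.
\end{gathered}$$
None of these constants depends on $K$.

**Lemma 1 (Regularity and Bias).** *Under Assumptions 1–2:*

*(a) The maps $\bar\nabla f(\cdot\,;\bar\xi)$ and $\nabla_yg(\cdot\,;\zeta)$ are $\Lambda$-Lipschitz for every sample. Hence so are $P$ and $G$.*

*(b) Each $y_i^*$ is $L_y$-Lipschitz, and each $\nabla\ell_i$ is $L_\ell$-Lipschitz.*

*(c) Under independent sampling, $\delta\le L_yC_{f_y}\,\mathbb E\rho^{k+1}$.*

Write $\Delta a_t=a_t-a_{t-1}$ for $t\ge1$, and set $\Delta a_0=0$.

**Lemma 2 (Variance Reduction).** *Under Assumptions 1–2, both $\|p-P(z)\|_T$ and $\|v-G(z)\|_T$ are at most $\Lambda\|\Delta z\|_T$.*

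These two lemmas are all that the main result requires.

**Theorem 1.** *Suppose that Assumptions 1–2 hold and that*
$$\beta\le\frac{\mu}{4\Lambda^2},\qquad\alpha\le\frac\gamma8,\qquad\alpha\le\frac{\tau\beta\mu\gamma^2}{48L_\ell}. \tag{9}$$
*Then, for every $T\ge1$,*
$$\frac1T\sum_{t=0}^{T-1}\mathfrak M_t\le34\Big(\frac1{\tau^2}+\frac1{\Lambda^2}\Big)\Big(\frac{C_0}T+m\delta^2\Big), \tag{10}$$
*where*
$$C_0=\frac{m\tau(\Phi(x^0)-\Phi^*)}{4\alpha}+c^2,\qquad c=\frac{\|u_0^\perp\|}\gamma+\frac{4\kappa\|y_0-y_0^*\|}{\beta\gamma}.$$

**Corollary 2 (Rate and Complexities).** *In the setting of Theorem 1, use independent sampling with one of the following depths:*

- *$k=K-1$, where $K\ge\frac{L_g}{2\mu}\ln T$;*
- *$k$ uniform on $\{0,\dots,K-1\}$, where $K\ge\sqrt T$.*

*Then, with fixed step-sizes,*
$$\frac1T\sum_{t=0}^{T-1}\mathfrak M_t=\mathcal O(1/T).$$
*For $q=\lceil\sqrt n\rceil$, a uniformly chosen iterate is $\epsilon$-stationary after $\mathcal O(\epsilon^{-1})$ communication rounds and $\mathcal O(\sqrt nK\epsilon^{-1}+n)$ samples per agent. As in Liu et al. (2023), this count charges $n$ for a refresh and $Kq$ for any other iteration.*

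Appendix A compares (9) with the original step-size list.

### 4.4. Discussion: The Bias in Prometheus

The metric (2) is defined through the algorithm's own direction $u_t$, so one might hope that it tends to zero despite the bias. It need not.

**Proposition 3.** *There is an instance satisfying Assumptions 1–2, with bounded variance, on which $\delta=\mathbb E\,2^{-(k+1)}$ and $\mathfrak M_t\ge m\delta^2/\tau^2$ for all $t$ and all step-sizes.*

Thus the bias term in (10) is sharp up to an absolute factor when $\tau\le\Lambda$, and an $\mathcal O(1/T)$ guarantee requires $K$ to grow with $T$. For uniform $k$ the example has $\delta=(1-2^{-K})/K$. The exponential decay asserted in Lemma 3 of Liu et al. (2023) therefore holds for the fixed depth $k=K-1$, but not for the uniform depth.

One may also refresh $p_{i,t}$ with a mean-square error of at most $\sigma^2$, for example by averaging $n$ fresh draws. The bound on $\|p-P(z)\|_T$ in Lemma 2 then gains the term $\sigma\sqrt{mT}$. The same proof gives (10) with $\delta+3\sigma/\gamma$ in place of $\delta$ and with $\|u_0^\perp\|$ replaced by its root mean square.

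## 5. Conclusion

We have derived the convergence guarantee of Prometheus from one descent inequality and a few linear inequalities in a single norm. The argument removes the auxiliary potential function and the case analysis at refresh times. It also gives step-sizes independent of the truncation depth and a bias term of the correct order.

## References

Agarwal, N., Bullins, B., and Hazan, E. Second-order stochastic optimization for machine learning in linear time. *Journal of Machine Learning Research*, 18, 2017.

Fang, C., Li, C. J., Lin, Z., and Zhang, T. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. In *NeurIPS*, 2018.

Ghadimi, S. and Wang, M. Approximation methods for bilevel programming. arXiv:1802.02246, 2018.

Li, J., Pu, S., Chen, J., and Wu, J. Linear convergence analysis of single-loop algorithm for bilevel optimization via small-gain theorem. arXiv:2412.00659, 2024.

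Liu, Z., Zhang, X., Khanduri, P., Lu, S., and Liu, J. INTERACT: Achieving low sample and communication complexities in decentralized bilevel learning over networks. arXiv:2207.13283, 2022.

Liu, Z., Zhang, X., Khanduri, P., Lu, S., and Liu, J. Prometheus: Taming sample and communication complexities in constrained decentralized stochastic bilevel learning. In *ICML*, PMLR 202:22420–22453, 2023.

Nedić, A., Olshevsky, A., and Shi, W. Achieving geometric convergence for distributed optimization over time-varying graphs. *SIAM Journal on Optimization*, 27(4), 2017.

Nguyen, L. M., Liu, J., Scheinberg, K., and Takáč, M. SARAH: A novel method for machine learning problems using stochastic recursive gradient. In *ICML*, 2017.

Scutari, G. and Sun, Y. Distributed nonconvex constrained optimization over time-varying digraphs. *Mathematical Programming*, 176:497–544, 2019.

Tian, Y., Sun, Y., and Scutari, G. Achieving linear convergence in distributed asynchronous multiagent optimization. *IEEE Transactions on Automatic Control*, 65(12), 2020.

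Xin, R., Das, S., Khan, U. A., and Kar, S. A stochastic proximal gradient framework for decentralized non-convex composite optimization: Topology-independent sample complexity and communication efficiency. arXiv:2110.01594, 2021.

Xu, J., Zhu, S., Soh, Y. C., and Xie, L. Augmented distributed gradient methods for multi-agent optimization under uncoordinated constant stepsizes. In *IEEE Conference on Decision and Control*, 2015.

Zhou, Y., Luo, L., Dai, G., and Ye, H. On the convergence of single-loop stochastic bilevel optimization with approximate implicit differentiation. arXiv:2602.23633, 2026.

## A. Additional Theoretical Results

This appendix compares the two step-size ranges. It is not used in the proof of Theorem 1. Let $L_f$ be the constant defined in Lemma 1 of Liu et al. (2023).

**Proposition 4.** *If $L_f\min\{1,L_y\}\ge\max\{1,\Lambda\}$, then all step-sizes allowed by Theorem 1 of Liu et al. (2023) satisfy (9).*

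Their definition gives $L_f^2\ge3KC_{f_y}^2L_{g_{xy}}^2/(\mu L_g)$. Taking the bound $C_{f_y}$ positive, the hypothesis therefore holds for all large $K$, which is the regime that the $\mathcal O(1/T)$ rate requires.

Some hypothesis of this kind is necessary. In the instance that proves Proposition 3, multiply $f$ by a factor tending to zero. Then $L_f\to0$, and all four of their bounds on $\beta$ tend to infinity. Yet each step multiplies the second coordinate of $y_{i,t}$ by $1-2\beta$, so it diverges from a nonzero start when $\beta>1$.

*Proof.* Put $N=L_yL_f$. The hypothesis gives $L_f\ge\Lambda$, $N\ge\max\{1,\mu\}$ and $L_\ell\le2N$. Put $r=\tau/(6+3\tau)\le\min\{1/3,\tau/6\}$. Their bounds $C_{2,4}$, $C_{2,3}$, $C_{1,1}$, $C_{1,8}$ and $C_{1,9}$ imply, in this order,
$$\beta\le\frac{2\mu}{81L_f^2},\quad\beta\le\Big(\frac{\mu\gamma^2}{1440N^2}\Big)^2,\quad\alpha\le\frac{\gamma mr}{2\tau\sqrt\beta},\quad\alpha\le\frac{\mu\gamma\beta^{5/2}mr}{2160N^2},\quad\alpha\le\frac{\tau\gamma\sqrt\beta}{12m}.$$
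The first gives $\beta\le\mu/(4\Lambda^2)$, and the second gives $\beta\le\mu\gamma^2$. Multiplying the third by the fifth gives $\alpha^2\le\gamma^2/72\le(\gamma/8)^2$. Multiplying the fourth by the fifth gives
$$\alpha^2\le\frac{\mu\gamma^2\beta^3\tau^2}{155520N^2}\le\frac{(\tau\beta\mu\gamma^2)^2}{38880L_\ell^2}\le\Big(\frac{\tau\beta\mu\gamma^2}{48L_\ell}\Big)^2.\qquad\square$$

## B. Proof of Main Results

### Proof of Theorem 1

Let $s_t=\tilde x_t-\mathbf 1\otimes\bar x_t$, so that $\tilde x_t-x_t=s_t-x_t^\perp$. Set
$$S=\|s\|_T,\qquad X=\|x^\perp\|_T,\qquad Y=\|y-y^*\|_T,\qquad D=\|\Delta z\|_T.$$
These are finite because $T$ iterations have finitely many outcomes. We must bound $\sum_{t<T}\mathfrak M_t=S^2+X^2+Y^2$. Write $F_0=\Phi(x^0)-\Phi^*$ and $Y_0=\|y_0-y_0^*\|$. By (9), $\beta\mu\le\beta\Lambda\le\beta\Lambda\kappa\le1/4$.

The norm $\|\cdot\|_T$ satisfies the triangle inequality, and the delayed sequence $(0,a_0,\dots,a_{T-2})$ has norm at most $\|a\|_T$. Hence, for constants $c_j\ge0$ and deterministic $a_0$,
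$$\|a_t\|\le\sum_jc_j\|w^j_t\|\ \text{ for all }t\ge1\quad\Longrightarrow\quad\|a\|_T\le\|a_0\|+\sum_jc_j\|w^j\|_T.$$
The same holds if some of the $w_t^j$ are replaced by $w^j_{t-1}$. We call this *taking norms*.

**Step 1 (Descent).** Averaging (6) gives
$$\bar x_{t+1}=\bar x_t+\alpha\bar s_t=(1-\alpha)\bar x_t+\frac\alpha m\sum_i\tilde x_{i,t}.$$
By induction, $\bar x_t\in\mathcal X$ and $h(\bar x_t)<\infty$. The optimality condition of (5), tested at $\bar x_t$, reads
$$h(\tilde x_{i,t})-h(\bar x_t)\le-\langle u_{i,t}+\tau(s_{i,t}-x_{i,t}^\perp),\,s_{i,t}\rangle.$$
Define the error $e_t=\mathbf 1\otimes\nabla\ell(\bar x_t)-u_t+\tau x_t^\perp$. Smoothness of $\ell$ and convexity of $h$ give
$$\begin{aligned}
\frac m\alpha\big[\Phi(\bar x_{t+1})-\Phi(\bar x_t)\big]&\le\sum_i\big[\langle\nabla\ell(\bar x_t),s_{i,t}\rangle+h(\tilde x_{i,t})-h(\bar x_t)\big]+\frac{\alpha L_\ell}2\|s_t\|^2\\
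&\le\langle e_t,s_t\rangle-\frac{3\tau}4\|s_t\|^2,
\end{aligned}$$
since $\alpha L_\ell\le\tau/2$ by (9). Sum over $t<T$, take expectations and apply Cauchy–Schwarz:
$$\frac{3\tau}4S^2\le\frac{mF_0}\alpha+S\|e\|_T. \tag{11}$$

**Step 2 (Consensus).** By (6),
$$x_t^\perp=(M-\alpha I)x_{t-1}^\perp+\alpha s_{t-1}^\perp,\qquad\Delta x_t=(M-I-\alpha I)x_{t-1}^\perp+\alpha s_{t-1}.$$
Since $x_0^\perp=0$, taking norms gives
$$X\le(\lambda+\alpha)X+\alpha S,\qquad\|\Delta x\|_T\le(1+\lambda+\alpha)X+\alpha S.$$
Put $W=2\alpha S/(\gamma-\alpha)$. As $\alpha\le\gamma/8$, we obtain
$$X\le\frac W2\le\frac S4,\qquad\|\Delta x\|_T\le W\le\frac{3\alpha S}\gamma. \tag{12}$$

**Step 3 (Lower Level).** Since $\beta\le1/L_g$, the map $y\mapsto y-\beta G_i(x,y)$ has Jacobian of norm at most $1-\beta\mu$. It fixes $y_i^*(x)$. Also, $\|G(z_t)\|\le\Lambda\|y_t-y_t^*\|$. Therefore
$$\begin{aligned}
\|y_t-y_t^*\|&\le(1-\beta\mu)\|y_{t-1}-y_{t-1}^*\|+\beta\|v_{t-1}-G(z_{t-1})\|+L_y\|\Delta x_t\|,\\
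\|\Delta z_t\|&\le\|\Delta x_t\|+\beta\Lambda\|y_{t-1}-y_{t-1}^*\|+\beta\|v_{t-1}-G(z_{t-1})\|.
\end{aligned}$$
Take norms, and use Lemma 2 and (12):
$$\beta\mu Y\le Y_0+L_yW+\beta\Lambda D,\qquad D\le W+\beta\Lambda Y+\beta\Lambda D.$$
Put $R=Y_0+(1+L_y)W$. Adding $\kappa$ times the first inequality to the second cancels $Y$ and leaves $D\le\kappa R+D/2$. Thus $D\le2\kappa R$, and so
$$\beta\Lambda D\le\frac R2,\qquad\beta\mu Y\le\frac{3R}2. \tag{13}$$

**Step 4 (Tracking and Conclusion).** Writing $p=(p-P(z))+P(z)$ and using Lemmas 1 and 2, we get
$$\|\Delta p\|_T\le2\|p-P(z)\|_T+\Lambda D\le3\Lambda D.$$
By (8), $\|u_t^\perp\|\le\lambda\|u_{t-1}^\perp\|+\|\Delta p_t\|$. Taking norms gives $\gamma\|u^\perp\|_T\le\|u_0^\perp\|+3\Lambda D$.

Equation (8) also gives $\bar u_t=\bar p_t$, so
$$e_t=\tau x_t^\perp-u_t^\perp+\mathbf 1\otimes(\nabla\ell(\bar x_t)-\bar p_t).$$
The vector $\nabla\ell(\bar x_t)-\bar p_t$ is the mean of the vectors $\nabla\ell_i(\bar x_t)-p_{i,t}$. Passing through $\nabla\ell_i(x_{i,t})$, $P_i(x_{i,t},y^*_{i,t})$ and $P_i(z_{i,t})$ shows that
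$$\|\nabla\ell_i(\bar x_t)-p_{i,t}\|\le L_\ell\|x_{i,t}^\perp\|+\delta+\Lambda\|y_{i,t}-y_{i,t}^*\|+\|P_i(z_{i,t})-p_{i,t}\|.$$
Combining these bounds with Lemma 2 and $\gamma\le1$ yields
$$\|e\|_T\le\tau X+\delta\sqrt{mT}+\Big[\frac{\|u_0^\perp\|}\gamma+L_\ell X+\Lambda Y+\frac{4\Lambda D}\gamma\Big].$$
By (12) and (13),
$$L_\ell X\le\frac{\Lambda R}2\le\frac R{8\beta},\qquad\Lambda Y\le\frac{3\kappa R}{2\beta},\qquad\frac{4\Lambda D}\gamma\le\frac{2R}{\beta\gamma}.$$
The bracket is therefore at most
$$\frac{\|u_0^\perp\|}\gamma+\frac{4\kappa R}{\beta\gamma}=c+\frac{4L_\ell W}{\beta\mu\gamma}\le c+\frac{12\alpha L_\ell}{\beta\mu\gamma^2}S\le c+\frac{\tau S}4,$$
where the last inequality is (9). Since $X\le S/4$, and since $\Lambda Y$ is one term of the bracket,
$$\|e\|_T\le\frac{\tau S}2+c+\delta\sqrt{mT},\qquad\Lambda Y\le c+\frac{\tau S}4. \tag{14}$$

Insert the first bound into (11):
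$$\frac\tau4S^2\le\frac{mF_0}\alpha+(c+\delta\sqrt{mT})S\le\frac{mF_0}\alpha+\frac\tau8S^2+\frac4\tau(c^2+m\delta^2T).$$
Hence $\tau^2S^2\le32(C_0+m\delta^2T)$. Finally, (12), (14) and $c^2\le C_0$ give
$$S^2+X^2+Y^2\le\frac{17}{16}S^2+\frac{2c^2+\tau^2S^2/8}{\Lambda^2}\le\Big(\frac{34}{\tau^2}+\frac6{\Lambda^2}\Big)(C_0+m\delta^2T).$$
Dividing by $T$ proves (10). $\square$

### Proof of Corollary 2

For the fixed depth, $\mathbb E\rho^{k+1}\le e^{-\mu K/L_g}$. For the uniform depth, $\mathbb E\rho^{k+1}\le L_g/(\mu K)$. In both cases Lemma 1(c) gives $\delta^2=\mathcal O(1/T)$.

By (15) below, $\|u_{i,0}\|\le\|\nabla_xf_i(x^0,y^0)\|+L_yC_{f_y}$, so $C_0$ is bounded independently of $K$. This proves the rate, and $T=\mathcal O(\epsilon^{-1})$ iterations suffice. The sample count is at most $\lceil T/q\rceil n+TKq=\mathcal O(n+\sqrt nKT)$. $\square$

### Proof of Proposition 3

Take $n=1$, $\mathcal X=\mathbb R$ and $h=0$. For $y=(y',y'')\in\mathbb R^2$, give every agent the functions
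$$f(x,y)=y'-x,\qquad g(x,y)=\tfrac12(y'-x)^2+(y'')^2.$$
Then $\mu=1$, $L_g=2$, $y^*(x)=(x,0)$ and $\Phi\equiv0$.

The first diagonal entry of $Q_k$ is $1-2^{-(k+1)}$, so the estimator (3) equals $-2^{-(k+1)}$ at every $z$. Its differences in (7) vanish, and thus $u_{i,t}=p_{i,t}=-\delta$ for all $i$ and $t$, with $\delta=\mathbb E\,2^{-(k+1)}$. The agents stay in consensus, and (5) gives $\tilde x_{i,t}-\bar x_t=\delta/\tau$. $\square$

## C. Supporting Lemmas

### C.1. Proof of Lemma 1

Write $\operatorname{Lip}$ for the Lipschitz constant in $z$. We claim that, for every $j$,
$$\|Q_j\|\le\frac1\mu,\qquad\operatorname{Lip}(Q_j)\le\frac{L_{g_{yy}}}{\mu^2}. \tag{15}$$
This holds for $j=0$. Since $\|I-\nabla^2_{yy}g/L_g\|\le\rho$, the induction step is
$$\|Q_j\|\le\frac1{L_g}+\frac\rho\mu=\frac1\mu,\qquad\operatorname{Lip}(Q_j)\le\frac{L_{g_{yy}}}{L_g\mu}+\frac{\rho L_{g_{yy}}}{\mu^2}=\frac{L_{g_{yy}}}{\mu^2}.$$
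Changing the factors in (3) one at a time now shows that $\bar\nabla f(\cdot\,;\bar\xi)$ is $L$-Lipschitz. The Jacobian of $\nabla_yg$ has norm at most $L_g+C_{g_{xy}}$. This proves (a).

Apply the implicit function theorem to $\nabla_yg_i(x,y_i^*(x))=0$. Put $A=\nabla^2_{xy}g_i$ and $B=\nabla^2_{yy}g_i$, and evaluate all derivatives at $(x,y_i^*(x))$. The Jacobian of $y_i^*$ is $-B^{-1}A^\top$, whose norm is at most $L_y$, and
$$\nabla\ell_i(x)=\nabla_xf_i-AB^{-1}\nabla_yf_i.$$
Under independent sampling, $P_i=\nabla_xf_i-A\,\mathbb E[Q_k]\,\nabla_yf_i$ and
$$\mathbb E[Q_k\mid k]=\frac1{L_g}\sum_{j=0}^k\Big(I-\frac B{L_g}\Big)^j=B^{-1}-B^{-1}\Big(I-\frac B{L_g}\Big)^{k+1}.$$
The last term has norm at most $\rho^{k+1}/\mu$, which proves (c).

Finally, under independent sampling, let a fixed depth $k$ tend to infinity. By (c), $\nabla\ell_i$ is the pointwise limit of the maps $x\mapsto P_i(x,y_i^*(x))$. Each of these is $\Lambda(1+L_y)$-Lipschitz by (a), and hence so is the limit. This completes (b). $\square$

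### C.2. Proof of Lemma 2

Let $\eta_t=p_t-P(z_t)$, which vanishes when $q$ divides $t$. At any other time, condition on all earlier draws; these determine $z_t$. Then $\eta_{i,t}-\eta_{i,t-1}$ is a mean of $q$ independent centered vectors. By Lemma 1(a), each has second moment at most $\Lambda^2\|\Delta z_{i,t}\|^2$. Hence
$$\mathbb E\|\eta_t\|^2\le\mathbb E\|\eta_{t-1}\|^2+\frac{\Lambda^2}q\,\mathbb E\|\Delta z_t\|^2.$$
Unroll this to the most recent refresh and sum over $t<T$. Each increment $\mathbb E\|\Delta z_t\|^2$ occurs fewer than $q$ times, so $\|\eta\|_T^2\le\Lambda^2\|\Delta z\|_T^2$. The argument for $v-G(z)$ is identical. $\square$
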